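# LOWER BOUNDS ON THE DEGREE OF THE CENTRAL PATH FOR ALL ANALYTIC BARRIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central path of a linear program with $n$ variables and $d$ independent equations lies on an algebraic curve of degree at most $\binom{n-1}{d}$. We ask how far this degree can be lowered, for a generic cost vector, by replacing the logarithmic barrier with any real analytic barrier. This covers redundant constraints and bounded extended formulations. For a 0/1-polytope with $N$ vertices, the least possible degree is exactly $N-1$. For the worst polytope with given $n$ and $d$, it lies between $U/4$ and $U-1$, where $U$ is the number of vertices allowed by the Upper Bound Theorem. We also show that a known self-concordant barrier has rational central paths of degree less than $2N$ on every polytope with $N$ vertices.

## 1. Introduction

Our starting point is the linear program

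$$\text{Maximize } \mathbf c^T\mathbf x \text{ over } P=\{\mathbf x\in\mathbb R^n : A\mathbf x=\mathbf b,\ \mathbf x\ge 0\}. \tag{1}$$

Here $A$ has rank $d$, and $P$ is bounded and contains a strictly positive point. Thus $P$ is a polytope of dimension $m=n-d\geq 1$. After choosing coordinates on its affine hull, we regard $P$ as a full-dimensional polytope in $\mathbb R^m$ and $\mathbf c$ as a vector in $\mathbb R^m$.

An *analytic barrier* is a real analytic function $F$ on the interior of $P$ that has positive definite Hessian and tends to $+\infty$ at the boundary. Its *central path* for the cost vector $\mathbf c$ consists of the points

$$\mathbf x^*(\mu)\;=\;\operatorname{argmax}\,\{\mathbf c^T\mathbf x-\mu F(\mathbf x)\},\qquad \mu>0. \tag{2}$$

Examples are the logarithmic barrier, with or without weights and redundant inequalities, and the volumetric, universal and entropic barriers.

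Let $\mathcal C_{\mathbf c}\subset\mathbb C^m$ be the Zariski closure of the path (2). We shall see that its dimension and degree are the same for almost all $\mathbf c$. We write $\deg(F)$ for this degree if the closure is a curve, and we set $\deg(F)=\infty$ otherwise. The subject of this paper is the affine invariant

$$\delta(P)\;=\;\min\,\{\deg(F) : F \text{ is an analytic barrier for } P\}.$$

For the logarithmic barrier and generic $\mathbf b$, De Loera and Sturmfels [5] found the equations of $\mathcal C_{\mathbf c}$, which had been asked for by Bayer and Lagarias [3]. They showed that the degree is a matroid invariant whose maximum is $\binom{n-1}{d}$. A full account, joint with Vinzant, appears in [6]. When the barrier may be chosen freely, the role of this binomial coefficient passes to

$$U(n,d)\;=\;\binom{n-\lceil m/2\rceil}{d}+\binom{n-\lfloor m/2\rfloor-1}{d}.$$

By McMullen's Upper Bound Theorem [10], this is the largest number of vertices of an $m$-dimensional polytope with at most $n$ facets.

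**Theorem 1.** *Let $P$ be a polytope of dimension $m\ge1$ with $N$ vertices and at most $n$ facets.*

*(a) We have $\max\{\frac mn N,\;N^{1-1/m}\}\le\delta(P)\le N-1$.*

*(b) If $P$ is a 0/1-polytope or a Klee–Minty cube, then $\delta(P)=N-1$.*

*(c) For $1\le d\le n-2$, the largest value of $\delta(P)$ among the polytopes in (1) satisfies*

$$\max\Bigl\{\frac14,\,1-\frac dn\Bigr\}\cdot U(n,d)\;\le\;\max_P\,\delta(P)\;\le\;U(n,d)-1 .$$

In fixed dimension $m\geq 2$, a change of barrier therefore lowers the worst-case degree from order $n^{m-1}$ to order $n^{\lfloor m/2\rfloor}$, and no further. For $n=2d$ it lowers the exponential growth rate in $d$ from $4$ to exactly $3\sqrt3/2$. For $p\times q$ transportation polytopes with positive margins, the bounds in (a) agree up to the factor $(1-1/p)(1-1/q)$.

The earlier degree computations known to us each concern one fixed barrier. See [2, 9] for semidefinite and quadratic programming, and [13] for the universal barrier. Two other results are closer in spirit. Allamigeon, Gaubert and Vandame [1] proved an iteration lower bound for all self-concordant barriers, on a specially built family of cubes, by showing that the tropical limit of the path does not depend on the barrier. Fawzi and Safey El Din [7] bounded the number of vertices of a spectrahedral shadow by the degree of its optimality equations. We borrow their observation that each vertex is algebraically visible because its normal cone is full-dimensional.

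Section 2 illustrates the upper and lower bounds on a small assignment problem. In Section 3 we show that the generic curve $\mathcal C_{\mathbf c}$ contains every vertex of $P$, whatever the analytic barrier, and we deduce (a). Section 4 proves (b) by breaking that curve into at least $N-1$ components. Section 5 proves (c) and shows that self-concordance with parameter $m+1$ costs at most a factor of two in our upper bounds.

## 2. Quintic Curves in an Assignment Polytope

Let $P$ be the polytope of non-negative $3\times3$-matrices whose rows and columns sum to one. It has dimension four, and its vertices are the six permutation matrices. In the coordinates $(x_{11},x_{12},x_{21},x_{22})$ they are

$$1001,\quad 1000,\quad 0110,\quad 0100,\quad 0010,\quad 0001. \tag{3}$$

For comparison, the formula of [5, 6] gives degree $50$ for the logarithmic central path of a $3\times 3$ transportation problem with generic margins.

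Write a point of $P$ as a convex combination $\sum p_{\mathbf v}\mathbf v$ of the vertices, and put the logarithmic barrier on the weights $p_{\mathbf v}$. If $y$ is the Lagrange multiplier of the constraint $\sum p_{\mathbf v}=1$, then the optimal weights are $p_{\mathbf v}=\mu/(y-\mathbf c^T\mathbf v)$. The central path is therefore given by

$$\frac1\mu=\sum_{\mathbf v}\frac{1}{y-\mathbf c^T\mathbf v},\qquad \mathbf x^*=\mu\sum_{\mathbf v}\frac{\mathbf v}{y-\mathbf c^T\mathbf v},\qquad y>\max_{\mathbf v}\mathbf c^T\mathbf v. \tag{4}$$

Take for instance $\mathbf c=(8,4,2,1)$. The coordinates of $\mathbf x^*$ are then rational functions of $y$ whose common denominator is the derivative of

$$(y-9)(y-8)(y-6)(y-4)(y-2)(y-1).$$

We obtain a rational quintic. It visits the six points (3) at $y=9,8,6,4,2,1$.

No analytic barrier achieves degree four for generic $\mathbf c$. To see why, read the words (3) from left to right. Exactly five prefixes can be continued by both $0$ and $1$:

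$$\emptyset,\qquad 0,\qquad 00,\qquad 01,\qquad 100. \tag{5}$$

Now let the cost vector degenerate so that $|c_1|\gg|c_2|\gg|c_3|\gg|c_4|$. We shall prove that the limit of the curves $\mathcal C_{\mathbf c}$ has a component for each prefix in (5). On that component the first coordinates are constant and spell the prefix, while the next coordinate varies. A single real path detects only some of these components, depending on the signs of the $c_i$. The limiting equations do not depend on those signs, so they vanish on all five.

## 3. The Equations of the Generic Central Path

Fix a full-dimensional polytope $P\subset\mathbb R^m$ with $N$ vertices and an analytic barrier $F$. For $\mathbf u\in\mathbb R^m$, let $\xi(\mathbf u)$ be the maximizer of $\mathbf u^T\mathbf x-F(\mathbf x)$. The map $\xi$ is the inverse of $\nabla F$, so it is an analytic diffeomorphism from $\mathbb R^m$ onto the interior of $P$. With $\lambda=1/\mu$, the central path is $\xi(\lambda\mathbf c)$.

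**Lemma 2.** *If $\lambda_k\to+\infty$ and $\mathbf c_k\to\mathbf c$, then every limit point of $\xi(\lambda_k\mathbf c_k)$ maximizes $\mathbf c^T\mathbf x$ over $P$.*

*Proof.* Let $\mathbf z$ be an interior point of $P$. Convexity of $F$ gives

$$(\lambda_k\mathbf c_k-\nabla F(\mathbf z))^T(\xi(\lambda_k\mathbf c_k)-\mathbf z)\ge0 .$$

Dividing by $\lambda_k$, we find $\mathbf c^T(\mathbf x-\mathbf z)\ge0$ for each limit point $\mathbf x$. ∎

We have not assumed that $F$ or its gradient is algebraic. Even so, the equations of the path depend polynomially on $\mathbf c$. Consider the ideal

$$I\;=\;\{\Phi\in\mathbb R[\mathbf c,\mathbf x] : \Phi(\mathbf c,\xi(\lambda\mathbf c))=0\text{ for all }\mathbf c\in\mathbb R^m,\ \lambda\in\mathbb R\},$$

and let $I_k$ be the $\mathbb R[\mathbf c]$-module of its elements of degree at most $k$ in $\mathbf x$.

Form a matrix $M_k(\mathbf c)$ with one column for each monomial $\mathbf x^\alpha$ of degree at most $k$. That column lists all Taylor coefficients of $\xi(\lambda\mathbf c)^\alpha$ at $\lambda=0$. The coefficient of $\lambda^i$ is a homogeneous polynomial of degree $i$ in $\mathbf c$. Let $h(k)$ be the rank of $M_k$ over the field $\mathbb R(\mathbf c)$. We call $\mathbf c_0\in\mathbb R^m$ *generic* if $M_k(\mathbf c_0)$ has rank $h(k)$ for every $k$. This holds outside a countable union of hypersurfaces.

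**Lemma 3.** *The module $I_k$ has rank $\binom{m+k}{m}-h(k)$. If $\mathbf c_0$ is generic, then $h$ is the affine Hilbert function of $\mathcal C_{\mathbf c_0}$, and every real polynomial vanishing on $\mathcal C_{\mathbf c_0}$ equals $\Phi(\mathbf c_0,\mathbf x)$ for some $\Phi\in I$.*

*Proof.* An analytic function of $\lambda\in\mathbb R$ vanishes for $\lambda>0$ if and only if it vanishes identically, if and only if its Taylor series at $0$ is zero. Hence $I_k$ is the kernel of $M_k$ over $\mathbb R[\mathbf c]$. Likewise, the kernel of $M_k(\mathbf c_0)$ consists of the real polynomials of degree at most $k$ that vanish on $\mathcal C_{\mathbf c_0}$. This gives the rank and the Hilbert function.

Choose a minor of size $h(k)$ that is non-zero at $\mathbf c_0$. The corresponding rows span the row space of $M_k$ over $\mathbb R(\mathbf c)$. Cramer's rule now yields $\binom{m+k}{m}-h(k)$ elements of $I_k$ that remain linearly independent at $\mathbf c_0$. They specialize to a basis of the kernel of $M_k(\mathbf c_0)$. ∎

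Thus $\deg(F)$ is well defined. When it is finite, we have $h(k)=\deg(F)\cdot k+O(1)$. Each $\mathcal C_{\mathbf c}$ is irreducible, because the analytic functions of $\lambda$ form an integral domain. For the logarithmic barrier, the next statement goes back to [6, §7].

**Lemma 4.** *For generic $\mathbf c$, the variety $\mathcal C_{\mathbf c}$ contains all vertices of $P$.*

*Proof.* Let $\Phi\in I$ and let $\mathbf v$ be a vertex. If $\mathbf c$ lies in the interior of the normal cone at $\mathbf v$, then $\xi(\lambda\mathbf c)\to\mathbf v$ as $\lambda\to+\infty$, by Lemma 2. So the polynomial $\Phi(\mathbf c,\mathbf v)\in\mathbb R[\mathbf c]$ vanishes on a non-empty open set, and hence it is zero. Now apply Lemma 3. ∎

**Corollary 5.** *If a non-zero polynomial $g$ of degree $e$ vanishes to order at least $r$ at every vertex of $P$, then $\delta(P)\ge rN/e$.*

*Proof.* Suppose that $\deg(F)$ is finite. Since $\xi$ is a diffeomorphism onto an open set, there is a generic $\mathbf c$ with $g(\xi(\mathbf c))\neq0$. The irreducible curve $\mathcal C_{\mathbf c}$ is then not contained in $\{g=0\}$. It meets that hypersurface with multiplicity at least $r$ at each vertex. Bézout's Theorem gives $rN\le e\cdot\deg(F)$. ∎

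We turn to the upper bound. Analytic barriers are defined for any convex body just as for $P$, and they descend along projections by the standard device of partial minimization.

**Lemma 6.** *Let $Q$ be a convex body with an analytic barrier $G$, and let $\pi$ be an affine map with $\pi(Q)=P$. Then $F(\mathbf x)=\min\{G(\mathbf z):\pi(\mathbf z)=\mathbf x\}$ is an analytic barrier for $P$. Its central path for $\mathbf c$ is the image of the central path of $G$ for the cost function $\mathbf c^T\pi(\mathbf z)$.*

*Proof.* Over each interior point of $P$, the minimum is attained at a unique non-degenerate critical point on the fiber. So $F$ is analytic by the Implicit Function Theorem. In coordinates adapted to $\pi$, its Hessian is a Schur complement in the Hessian of $G$, and hence is positive definite. The sublevel sets of $F$ are the images of those of $G$, so they are compact subsets of the interior of $P$. For the last claim, maximize first along the fibers of $\pi$. ∎

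Taking for $Q$ the simplex with $N$ vertices and for $G$ its logarithmic barrier, we obtain the *vertex barrier* of $P$. Up to sign and an additive constant, this is Owen's empirical log-likelihood function [12]. Its central path is (4), a projection of the case $d=1$ in [5].

*Proof of Theorem 1(a).* Clearing denominators in (4) writes $\mathbf x^*$ as a vector of polynomials of degree at most $N-1$ in $y$, divided by one such polynomial. Hence $\delta(P)\le N-1$.

The product of the affine forms defining the facets has degree at most $n$ and vanishes to order at least $m$ at each vertex. Corollary 5 gives $\delta(P)\ge mN/n$.

Finally, vanishing to order $r$ at $N$ points imposes at most $N\binom{r+m-1}{m}$ linear conditions on a polynomial. This number is less than $\binom{e+m}{m}$ for $e=\lceil (r+m)N^{1/m}\rceil$. Applying Corollary 5 and letting $r\to\infty$, we get $\delta(P)\ge N^{1-1/m}$. ∎

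One can also measure a path by the degree of $\mathbf x^*(\mu)$ as an algebraic function of $\mu$. For that measure we can determine the optimum for every polytope.

**Proposition 7.** *For every analytic barrier and almost all $\mathbf c$, the field $\mathbb R(\mu,\mathbf x^*(\mu))$ has degree at least $N$, possibly infinite, over $\mathbb R(\mu)$. For the vertex barrier and almost all $\mathbf c$, the degree is $N$.*

*Proof.* Choose a linear form $\ell$ with distinct values at the vertices. Suppose the bound fails on a set of positive measure. Then, for some $k$, the functions $\lambda^i\ell(\xi(\lambda\mathbf c))^j$ with $i\le k$ and $j<N$ are linearly dependent for a set of $\mathbf c$ of positive measure. The maximal minors of their matrix of Taylor coefficients are polynomials in $\mathbf c$, so they vanish identically. This yields an identity

$$\sum_{i=0}^{e}\lambda^i\,R_i\bigl(\mathbf c,\ell(\xi(\lambda\mathbf c))\bigr)=0,$$

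where the $R_i(\mathbf c,t)$ are polynomials of degree less than $N$ in $t$, and $R_e\ne0$. Divide by $\lambda^e$ and let $\lambda\to+\infty$. As in Lemma 4, we find that $R_e(\mathbf c,\ell(\mathbf v))$ is identically zero for each vertex $\mathbf v$. Thus $R_e$ has $N$ distinct roots in $t$, a contradiction.

For the vertex barrier, (4) places our field inside $\mathbb R(y)$, which has degree at most $N$ over $\mathbb R(\mu)$. ∎

## 4. The Degeneration of the Central Path

In this section we prove Theorem 1(b). A sign vector $\mathbf s\in\{\pm1\}^m$ determines a chain of faces

$$P=P_0\supseteq P_1\supseteq\cdots\supseteq P_m, \tag{6}$$

where $P_i$ is the face of $P_{i-1}$ on which $s_ix_i$ is maximal. The last face is a vertex. We call the vertices that arise in this way *lexicographic*. Throughout, we assume that $D=\deg(F)$ is finite.

We shall send $c_m,c_{m-1},\dots,c_1$ to zero, in that order. Given a non-zero $\Phi\in I$, put $\Phi^{(m)}=\Phi$, and for $i=m,\dots,1$ define

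$$\Psi^{(i)}=\Phi^{(i)}/c_i^{a_i},\qquad \Phi^{(i-1)}=\Psi^{(i)}\big|_{c_i=0},$$

where $c_i^{a_i}$ is the highest power of $c_i$ dividing $\Phi^{(i)}$. The result $\Phi^{(0)}\in\mathbb R[\mathbf x]$ has another description. Order the monomials in $\mathbf c$ by comparing first the exponents of $c_m$, then those of $c_{m-1}$, and so on. Then $\Phi^{(0)}$ is the coefficient of the smallest monomial that occurs in $\Phi$.

Let $Z\subset\mathbb C^m$ be the common zero set of all the $\Phi^{(0)}$. A Gröbner degeneration also underlies the degree formula of Proudfoot and Speyer [14] that is used in [5]. Here the equations are unknown, so we will locate the components of $Z$ by following real paths.

**Lemma 8.** *The variety $Z$ has dimension at most one, and at most $D$ of its irreducible components are curves.*

*Proof.* Fix $k$ and let $r=\binom{m+k}{m}-h(k)$. By Lemma 3 there are $r$ elements of $I_k$ that are linearly independent over $\mathbb R[\mathbf c]$. Write their coefficients as the rows of a matrix $B$ over $\mathbb R[\mathbf c]$. Among the non-zero maximal minors of $B$, choose one, $\Delta=\det B'$, whose smallest monomial $\mathbf c^{\mathbf a}$ is as small as possible.

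The rows of $\operatorname{adj}(B')\,B$ represent elements $\Phi_1,\dots,\Phi_r$ of $I_k$. Each entry of this matrix is zero or, up to sign, a maximal minor of $B$. The chosen columns form $\Delta$ times the identity matrix. Hence $\mathbf c^{\mathbf a}$ is the smallest monomial in every $\Phi_i$, and its coefficients $\Phi_1^{(0)},\dots,\Phi_r^{(0)}$ are linearly independent.

The affine Hilbert function of $Z$ is therefore at most $h(k)=Dk+O(1)$. So $\dim Z\le1$, and the degrees of the curves in $Z$ add up to at most $D$. ∎

**Lemma 9.** *Fix a chain (6) and an index $j$. Suppose that $x_j$ maps $P_{j-1}$ onto an interval $[\alpha,\beta]$ with $\alpha<\beta$. Then, for every $t\in(\alpha,\beta)$, the variety $Z$ meets the set $T=P_{j-1}\cap\{x_j=t\}$.*

*Proof.* Identify $\mathbb R^i$ with the span of the first $i$ unit vectors $\mathbf e_1,\dots,\mathbf e_i$. For each non-zero $\Phi\in I$ we have

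$$\Psi^{(i)}(\mathbf c,\xi(\lambda\mathbf c))=0\qquad\text{for all }\mathbf c\in\mathbb R^i\text{ and }\lambda\in\mathbb R. \tag{7}$$

This follows by downward induction on $i$. If $\Phi^{(i)}$ has this vanishing property, then $\Psi^{(i)}$ has it for $c_i\neq0$, and by continuity also for $c_i=0$. Hence $\Phi^{(i-1)}$ has it on $\mathbb R^{i-1}$.

Let $\Omega_i$ be the set of cost vectors in $\mathbb R^i$ whose optimal face is exactly $P_i$. Thus $\Omega_0=\{0\}$. If $\mathbf c\in\Omega_{i-1}$, then $\mathbf c+\epsilon s_i\mathbf e_i\in\Omega_i$ for all small $\epsilon>0$. We prove the following for $i=j-1,j-2,\dots,0$:

$(S_i)$ *For each $\mathbf c\in\Omega_i$ there is a point $\mathbf x\in T$ such that $\Phi^{(i)}(\mathbf c,\mathbf x)=0$ for all non-zero $\Phi\in I$.*

The assertion of the lemma is $(S_0)$.

We begin with $(S_{j-1})$. Let $\mathbf c\in\Omega_{j-1}$. For small $\epsilon>0$, the optimal faces of $\mathbf c-\epsilon\mathbf e_j$ and $\mathbf c+\epsilon\mathbf e_j$ are the faces of $P_{j-1}$ on which $x_j=\alpha$ and $x_j=\beta$, respectively. By Lemma 2, we can choose $\lambda_\epsilon>1/\epsilon$ so large that

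$$\xi_j\bigl(\lambda_\epsilon(\mathbf c-\epsilon\mathbf e_j)\bigr)\;<\;t\;<\;\xi_j\bigl(\lambda_\epsilon(\mathbf c+\epsilon\mathbf e_j)\bigr).$$

The Intermediate Value Theorem gives $\tau_\epsilon\in(-\epsilon,\epsilon)$ such that $\mathbf x_\epsilon=\xi(\lambda_\epsilon(\mathbf c+\tau_\epsilon\mathbf e_j))$ has $j$-th coordinate $t$. Let $\mathbf x$ be a limit point of $\mathbf x_\epsilon$ as $\epsilon\to0$. Lemma 2 shows that $\mathbf x\in P_{j-1}$, so $\mathbf x\in T$. By (7), we have $\Psi^{(j)}(\mathbf c+\tau_\epsilon\mathbf e_j,\mathbf x_\epsilon)=0$ for every $\Phi$. In the limit, $\Phi^{(j-1)}(\mathbf c,\mathbf x)=0$.

Now assume $(S_i)$ for some $1\le i\le j-1$, and let $\mathbf c\in\Omega_{i-1}$. For small $\epsilon>0$, apply $(S_i)$ to $\mathbf c_\epsilon=\mathbf c+\epsilon s_i\mathbf e_i$ to obtain a point $\mathbf x_\epsilon\in T$. The $i$-th coordinate of $\mathbf c_\epsilon$ is non-zero, so $\Psi^{(i)}(\mathbf c_\epsilon,\mathbf x_\epsilon)=0$ for every $\Phi$. Since $T$ is compact, the points $\mathbf x_\epsilon$ have a limit point $\mathbf x\in T$ as $\epsilon\to0$. It satisfies $\Phi^{(i-1)}(\mathbf c,\mathbf x)=0$ for every $\Phi$, which proves $(S_{i-1})$. ∎

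The definition of $Z$ did not involve the signs $\mathbf s$. We may therefore apply Lemma 9 to all chains (6) at once.

**Theorem 10.** *If $P$ has $L$ lexicographic vertices, then $\deg(F)\ge L-1$ for every analytic barrier $F$.*

*Proof.* The chains (6) form a rooted tree. Its nodes at depth $i$ are the distinct faces $P_i$. Each of them has the form $P\cap\{x_1=\sigma_1,\dots,x_i=\sigma_i\}$, so it is determined by its prefix $(\sigma_1,\dots,\sigma_i)$. A node at depth $j-1$ has two children if $x_j$ is non-constant on it, and one child otherwise. The tree has $L$ leaves, so exactly $L-1$ nodes have two children.

Consider such a node $P_{j-1}$. By Lemma 9, it contains infinitely many points of $Z$ with distinct $j$-th coordinates. Some irreducible component of $Z$ contains infinitely many of these points, and by Lemma 8 that component is a curve. On this curve, $x_1,\dots,x_{j-1}$ are constant and equal to the prefix of the node, while $x_j$ is not constant.

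The curve thus determines both $j$ and the prefix, so different nodes give different curves. Lemma 8 now implies $L-1\le D$. ∎

*Proof of Theorem 1(b).* A 0/1-polytope of dimension $m$ projects isomorphically onto a full-dimensional 0/1-polytope in a suitable set of $m$ coordinates. There each vertex $\mathbf v$ is lexicographic, with signs $s_i=2v_i-1$.

A Klee–Minty cube is given by $0\le x_1\le1$ and $\eta x_{i-1}\le x_i\le1-\eta x_{i-1}$, where $0<\eta<1/2$. Its vertices arise by making one of the two bounds tight for each $i$ in turn, so they too are lexicographic.

In both cases $L=N$, and Theorem 10 matches the upper bound in part (a). ∎

A projection cannot raise the degree of a curve. Lemma 6 therefore transfers the bound to extended formulations, including bounded spectrahedra with the barrier $-\log\det$.

**Corollary 11.** *Write the $k\times k$ assignment polytope, $k\geq 2$, as an affine image of any convex body, and equip that body with any analytic barrier. For almost all cost matrices, the central path lies on no algebraic curve of degree less than $k!-1$. The simplex with $k!$ vertices and its logarithmic barrier attain this bound.*

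Both hypotheses in Theorem 1(b), a generic cost vector and an analytic barrier, are needed. On the cube $[-1,1]^m$, the logarithmic central path for $\mathbf c=(1,\dots,1)$ is a line segment. On the same cube, the barrier

$$-\sum_{i=1}^m\bigl(|x_i|+\log(1-|x_i|)\bigr)$$

is twice continuously differentiable with positive definite Hessian, but it is not analytic. Its central paths $x_i=c_i/(\mu+|c_i|)$ have degree at most $m$, whereas $\delta([-1,1]^m)=2^m-1$.

## 5. The Worst Case and a Self-Concordant Barrier

To prove Theorem 1(c) we need a polytope with the largest possible number of vertices, together with a hypersurface that vanishes to high order at all of them. We obtain the hypersurface from a discrete analogue of the discriminant.

*Proof of Theorem 1(c).* The upper bound follows from part (a) and the Upper Bound Theorem. For the lower bound, let $m=n-d\ge2$ and consider

$$P=\Bigl\{p\in\mathbb R[t] : \deg p\le m,\ \ p(1),\dots,p(n)\ge0,\ \ \sum_{i=1}^np(i)=1\Bigr\}.$$

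In the coordinates $x_i=p(i)$, this polytope has the form (1). It is dual to a cyclic polytope, so it has $N=U(n,d)$ vertices. Part (a) gives $\delta(P)\ge(1-d/n)N$. It remains to show that $\delta(P)\ge N/4$.

Each vertex of $P$ is a polynomial of degree $m$ with $m$ distinct roots in $\{1,\dots,n\}$. Split these roots into maximal blocks of consecutive integers. By Gale's evenness condition [16, Theorem 0.7], every block of odd size contains $1$ or $n$. This has two consequences:

- If $m=2k+1$, then there are at least $k$ pairs of consecutive roots.
- If $m=2k$, then either there are at least $k$ such pairs, or there are at least $k-1$ and $p(1)=0$.

For $p=a\prod_{i=1}^m(t-r_i)$, put

$$R(p)\;=\;a^{2m-2}\prod_{i\ne j}(r_i-r_j-1).$$

The product is symmetric in the roots and has degree $2m-2$ in each of them. Hence $R$ is a non-zero homogeneous polynomial of degree $2m-2$ in the coefficients of $p$. By homogeneity, it does not vanish identically on the affine hull of $P$.

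Near a vertex, the roots $r_i$ are analytic functions of $p$. So the order of vanishing of $R$ there is at least the number of pairs of consecutive roots. For $m=2k+1$ take $g=R$, of degree $4k$. For $m=2k$ take $g=p(1)\cdot R$, of degree $4k-1$. In both cases $g$ vanishes to order at least $k\geq 1$ at every vertex, and Corollary 5 gives $\delta(P)\ge N/4$. ∎

The vertex barrier is built from $N$ logarithms, so the self-concordance parameter that it inherits from the simplex is of order $N$. Path-following methods call for a small parameter, and on a simple polytope the parameter is at least $m$ [11, Proposition 2.3.6]. A barrier with parameter $m+1$ was given by Bubeck and Eldan [4, §2.1], building on Güler [8]. We show that its central paths are rational and of low degree.

**Theorem 12.** *Every polytope of dimension $m$ with $N$ vertices has an analytic $(m+1)$-self-concordant barrier whose central path, for each $\mathbf c\neq 0$, lies on a rational curve of degree at most $2N-m-2$.*

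*Proof.* Let $K\subset\mathbb R^{m+1}$ be the cone over $\{1\}\times P$. For $y>\max_{\mathbf v}\mathbf u^T\mathbf v$, set

$$\varphi(y,\mathbf u)=\int_K\exp(-yz_0+\mathbf u^T\mathbf z)\,dz_0\,d\mathbf z .$$

By [4, §2.1], the entropic barrier

$$E(z_0,\mathbf z)=\sup_{y,\mathbf u}\,\{-yz_0+\mathbf u^T\mathbf z-\log\varphi(y,\mathbf u)\}$$

is an $(m+1)$-self-concordant barrier for $K$. Its restriction $F(\mathbf x)=E(1,\mathbf x)$ is therefore an $(m+1)$-self-concordant barrier for $P$. The function $\log\varphi$ is analytic with positive definite Hessian, so the same holds for $E$ and $F$.

By Legendre duality, $\nabla F(\mathbf x)=\mathbf u$ implies that $\partial_y\log\varphi=-1$ and $\nabla_{\mathbf u}\log\varphi=\mathbf x$ at some point $(y,\mathbf u)$. Hence $\mathbf x=-\nabla_{\mathbf u}\varphi/\partial_y\varphi$ at that point.

Triangulate $P$ without new vertices. The cone over a simplex $\sigma$ contributes a constant multiple of $\prod_{\mathbf v\in\sigma}(y-\mathbf u^T\mathbf v)^{-1}$ to $\varphi$. Thus $\varphi=w/q$, where $q=\prod_{\mathbf v}(y-\mathbf u^T\mathbf v)$ and $w$ is homogeneous of degree $N-m-1$. The numerator $w$ is Warren's adjoint polynomial [15]. We conclude that

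$$\mathbf x\;=\;\frac{w\,\nabla_{\mathbf u}q-q\,\nabla_{\mathbf u}w}{q\,\partial_yw-w\,\partial_yq}. \tag{8}$$

The numerator and denominator in (8) are homogeneous of degree $2N-m-2$ in $(y,\mathbf u)$. The denominator is non-zero because $\partial_y\varphi<0$. On the central path we have $\mathbf u=\mathbf c/\mu$, and homogeneity lets us replace $(y,\mathbf u)$ by $(\mu y,\mathbf c)$. The path therefore lies on the curve obtained from (8) by fixing $\mathbf u=\mathbf c$ and varying $y$. This is a rational curve of degree at most $2N-m-2$. ∎

**Corollary 13.** *On every 0/1-polytope $P$, the barrier of Theorem 12 has degree less than $2\,\delta(P)$. Over all polytopes in (1) with given $1\le d\le n-2$, its worst-case degree is less than eight times the largest value of $\delta(P)$.*

We do not know whether $\delta(P)=N-1$ holds for every polytope. This is open even for the transportation hexagon in [5, §2], where the logarithmic barrier and the vertex barrier both give quintics.
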